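\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Classical solvability of Isaacs equations for zero-sum regime switching games with one uniformly convex player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
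This paper studies zero-sum stochastic differential games with Markovian regime switching in which both players control the volatility. In general, their Isaacs equations are neither convex nor concave in the Hessian and have no classical solution. We prove that uniform convexity of the payoff in the open-loop control of one player rules out singularities. We assume that the dynamics are affine in the state and in that player's action, the noise is nondegenerate, the data are Lipschitz in time, and the costs have bounded second derivatives (continuous for the running cost). The convex player acts in a compact convex set. The opponent acts in any compact set and may enter the coefficients nonlinearly. Then the upper and lower Isaacs systems have unique classical solutions, with locally H\"older Hessians, in every dimension and for every ellipticity ratio. The main step is a Liouville-type theorem, proved by coupling three copies of the game. For games that are affine in both actions and uniformly convex-concave, we allow unbounded convex constraints and show that the open-loop saddle point is the outcome of a locally H\"older closed-loop saddle point. Finally, an example shows that the convexity assumption cannot be dropped.

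\section{Introduction}
\subsection{Basic notation and problem formulation}
Let $(\Omega,\mathcal F,\PP)$ be a complete probability space carrying a $d$-dimensional Brownian motion $W$ and an independent Markov chain $\alpha$. The chain has a finite state space $\mathcal S$ and a constant generator $(\pi_{ij})$. We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $B_r$ for the open ball of radius $r$ about the origin, and $\nabla,\nabla^2$ for derivatives in the state variable. Second differences are denoted by
\[
\delta_\xi\varphi(x)\triangleq\varphi(x+\xi)+\varphi(x-\xi)-2\varphi(x).
\]

For $(t,x,i)\in[0,T]\times\R^n\times\mathcal S$, consider the state equation
\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(s)&=b(s,X(s),\alpha(s),u(s))\,ds+\sigma(s,X(s),\alpha(s),u(s))\,dW(s),\quad s\in[t,T],\\
X(t)&=x,\quad \alpha(t)=i,
\end{aligned}\right.
\end{equation}
where $u=(u_1,u_2)$. Player $k$ chooses $u_k$ from the set $\mathcal U_k$ of square integrable $U_k$-valued processes that are progressively measurable for the augmented filtration of $(W(s)-W(t),\alpha(s))_{s\ge t}$. We put $\|w\|^2=\E\int_t^T|w|^2ds$. Player 1 minimizes, and Player 2 maximizes,
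\begin{equation}\label{payoff}
J(t,x,i;u_1,u_2)\triangleq\E\Big[\int_t^T\ell(s,X(s),\alpha(s),u(s))\,ds+g(X(T),\alpha(T))\Big].
\end{equation}
We use the following assumptions.

\medskip
\noindent\textbf{(A1)} The set $U_1\subset\R^{m_1}$ is compact and convex with nonempty interior, and $U_2$ is a compact metric space. The drift and the columns of $\sigma$ have the form
\[
b=Ax+Bu_1+b^0,\qquad \sigma_k=C_kx+D_ku_1+\sigma_k^0,\quad k=1,\dots,d,
\]
where $A,B,b^0,C_k,D_k,\sigma^0_k$ are continuous functions of $(t,i,u_2)$, uniformly Lipschitz in $t$.

\medskip
\noindent\textbf{(A2)} The function $\ell$ is defined for all $u_1\in\R^{m_1}$. It is jointly continuous together with its first and second derivatives in $(x,u_1)$, and the second derivatives are bounded. It is Lipschitz in $t$ with constant $C(1+|x|^2+|u_1|^2)$. Each $g(\cdot,i)$ has a Lipschitz gradient.

\medskip
\noindent\textbf{(A3)} The matrix $\sigma\sigma^\top(t,x,i,u)$ is positive definite for all $(t,x,i)$ and all $u\in U_1\times U_2$.

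\medskip
The condition on the interior of $U_1$ is harmless, since one can work in its affine hull. A strategy of Player 1 is a nonanticipative map $\gamma_1:\mathcal U_2\to\mathcal U_1$, and similarly for Player 2. As in \cite{FS}, the lower and upper values are
\[
V^-\triangleq\inf_{\gamma_1}\sup_{u_2}J(\,\cdot\,;\gamma_1[u_2],u_2),\qquad
V^+\triangleq\sup_{\gamma_2}\inf_{u_1}J(\,\cdot\,;u_1,\gamma_2[u_1]).
\]
For functions on $U_1\times U_2$, let $\val^-=\max_{u_2}\min_{u_1}$ and $\val^+=\min_{u_1}\max_{u_2}$. The symbol $\val$ stands for either one. With
\[
h(t,x,i,p,M,u)\triangleq\tfrac12\tr\big(\sigma\sigma^\top(t,x,i,u)M\big)+\langle b(t,x,i,u),p\rangle+\ell(t,x,i,u),
\]
the coupled Isaacs equations (CIEs, for short) are
\begin{equation}\label{CIE}
\left\{
\begin{aligned}
&\partial_tV(t,x,i)+\val h\big(t,x,i,\nabla V(t,x,i),\nabla^2V(t,x,i),\cdot\big)+\sum_{j\in\mathcal S}\pi_{ij}V(t,x,j)=0,\\
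&V(T,x,i)=g(x,i),\qquad i\in\mathcal S.
\end{aligned}\right.
\end{equation}
A solution is called \emph{classical} if each component is continuous on $[0,T]\times\R^n$, grows at most quadratically in $x$, and is $C^{1,2}$ on $(0,T)\times\R^n$.

\medskip
\noindent\textbf{Problem (M-ZG):} Find conditions on the game under which the CIEs \eqref{CIE} have classical solutions, so that optimal play can be read off from $\nabla V$ and $\nabla^2V$.

\medskip
For unconstrained linear quadratic (LQ) games, \eqref{CIE} reduces to coupled Riccati equations. Wu, Li and Zhang \cite{WLZ} solved these under a uniform convexity-concavity condition on the payoff. That condition makes sense for any payoff, and we split it into its two halves.

\medskip
\noindent\textbf{Condition (UC).} There is $\lambda>0$ such that
\begin{equation}\label{UC}
J(t,x,i;u_1+w,u_2)+J(t,x,i;u_1-w,u_2)-2J(t,x,i;u_1,u_2)\ge2\lambda\|w\|^2
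\end{equation}
for all $(t,x,i)$, whenever $u_1\pm w\in\mathcal U_1$ and $u_2\in\mathcal U_2$.

\medskip
\noindent\textbf{Condition (UCC).} The set $U_2$ is convex, (UC) holds, and (UC) also holds for $-J$ with the players exchanged.

\medskip
For instance, (UC) holds if $g$ and $\ell-\lambda|u_1|^2$ are convex in $(x,u_1)$. It also allows indefinite weights; see Section \ref{sec-ex}. With a constraint or a nonquadratic cost, the value is in general no longer quadratic, and the Riccati equations are unavailable. We shall show that (UC) alone still solves Problem (M-ZG).

\subsection{Brief history and contributions of this paper}
Open-loop and closed-loop saddle points of stochastic LQ games were characterized by Mou and Yong \cite{MY} and by Sun and Yong \cite{SY}. Sun \cite{Sun} proved that (UCC) implies solvability of the Riccati equation, and \cite{WLZ} extended this to regime switching. Cone constraints were treated by Zhang and Xu \cite{ZX} for a scalar state, and by Tang, Li and Xiong \cite{TLX} under (UCC). For one unconstrained player with a uniformly convex nonquadratic cost, Li and Yu \cite{LY} obtained a classical solution of the Bellman equation by differentiating the optimality system. Under constraints that system contains a projection, which is not differentiable.

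For general games, Fleming and Souganidis \cite{FS} identified the values as viscosity solutions. Uniformly parabolic Bellman equations have classical solutions by the theorem of Evans \cite{Evans} and Krylov \cite{Kr82}. For Isaacs equations this is false, by the examples of Nadirashvili and Vl\u adu\c t \cite{NV}, which already occur in dimension five \cite{NTV}. Positive results cover special classes of operators. These include operators with a convexity condition on level sets \cite{CY}, minima of a convex and a concave operator \cite{CC}, and twisted operators \cite{SW,Collins}; see \cite{Goffi} for the parabolic case. For broader classes one has regularity of flat solutions \cite{Savin,YWang} and regularity outside a singular set \cite{ASS,GH}. To our knowledge, no everywhere regularity theorem for such equations was known under an open-loop convexity condition.

Our results are the following.

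(i) Under (A1)--(A3) and (UC), both $V^-$ and $V^+$ are classical solutions of their CIEs, and their Hessians are locally H\"older continuous (Theorem \ref{thm-main}). No concavity or differentiability in $u_2$ is assumed. Neither is the Isaacs condition, nor any restriction on the dimension or the ellipticity ratio. We also prove that
\begin{equation}\label{N11}
\mathcal N_{11}(t,x,i,M,u)\triangleq\nabla^2_{u_1}\ell+\sum_{k=1}^dD_k^\top MD_k
\end{equation}
is uniformly positive at $M=\nabla^2V^\pm$. This is the counterpart of the constraint on the Riccati solution in \cite{WLZ}. Without (UC), classical solvability can fail (Example \ref{ex-fail}).

(ii) The new ingredient is a Liouville-type theorem (Proposition \ref{prop-L}). We start the game from $x+\xi$, $x-\xi$ and $x$. Player 1 plays well in the two outer games, and Player 2 plays well in the middle one. Condition (UC) forces the half-difference of the outer states to be an $L^2$-bounded martingale. Its limit is a direction in which the second derivative of the solution is constant at large scales. Since the martingale has mean $\xi$, such directions span $\R^n$.

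(iii) Suppose that the dynamics are affine in both actions, that the smoothness in (A2) holds in both actions, and that (A3) and (UCC) hold. Then, for arbitrary closed convex constraints, the open-loop saddle point is the outcome of a locally H\"older closed-loop saddle point (Theorem \ref{thm-cl}). This carries the conclusion of \cite{WLZ} to constrained and nonquadratic games in any dimension. It does not contain the theorem of \cite{WLZ}, which permits degenerate noise, measurable time dependence and random inhomogeneous terms.

Several tools are borrowed. The time discretization follows \cite{FS,BS}, and sampled feedbacks for nonsmooth solutions appear in \cite{Kr80,Swiech}. The use of second differences together with the Krylov--Safonov estimate goes back to \cite{Evans,Kr82}. Regularity was derived from a Liouville property in \cite{Huang}. Our final step is the iteration of \cite{Caff,Savin}, and it uses the Evans--Krylov theorem.

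One special case is close to known techniques. If $\nabla^2V$ stays strictly above a constant matrix $P$ at which $\mathcal N_{11}\ge0$, then the Hamiltonian is convex in $(M-P)^{-1}$. This is the structure condition of \cite{ALL}, and a Legendre transform is then a natural route to regularity. Condition (UC) supplies no such matrix in general (Example \ref{ex-l4}).

Section \ref{sec-pre} lists the estimates that we quote. Section \ref{sec-conv} constructs a viscosity solution that inherits (UC), and Section \ref{sec-L} proves the Liouville-type theorem. Classical solvability is obtained in Section \ref{sec-main}, saddle points in Section \ref{sec-cl}, and examples are given in Section \ref{sec-ex}.

\section{Preliminaries}\label{sec-pre}
The letter $C$ denotes a constant that may change from line to line. If a function $\varphi$ on a Hilbert space has a $K_0$-Lipschitz gradient, then differentiation in $\xi$ gives
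\begin{equation}\label{dlip}
|\delta_\xi\varphi(x)-\delta_{\xi'}\varphi(x)|\le K_0|\xi-\xi'|\,(|\xi|+|\xi'|).
\end{equation}

Fix $0<\nu\le\Lambda$. Let $\mathcal P^-(M)$ and $\mathcal P^+(M)$ be the minimum and the maximum of $\tr(aM)$ over $\nu I\le a\le\Lambda I$. We call $F:\mathbb S^n\to\R$ \emph{elliptic} if
\[
\mathcal P^-(N)\le F(M+N)-F(M)\le\mathcal P^+(N),\qquad M,N\in\mathbb S^n.
\]
An \emph{elliptic martingale} is a process $Y(s)=Y(0)+\int_0^s\varsigma\,dW$, on any filtered space, with $\varsigma$ progressively measurable and $\nu I\le\frac12\varsigma\varsigma^\top\le\Lambda I$. We write $z=(t,x)$ and
\[
Q_r=[0,r^2)\times B_r,\qquad \mathcal C_r=(-r^2,r^2)\times B_r,\qquad \mathrm d(z,z')=|t-t'|^{1/2}+|x-x'|.
\]

The first lemma consists of Krylov's estimate and the It\^o--Krylov formula \cite[Chapter 2]{Kr80}.

\begin{lemma}\label{lem-Kr}
For every elliptic martingale $Y$, every Borel function $\varphi$ and every $S>0$,
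\[
\E\int_0^S|\varphi(s,Y(s))|\,ds\le C(n,\nu,\Lambda,S)\,\|\varphi\|_{L^{n+1}((0,S)\times\R^n)}.
\]
It\^o's formula holds for $\Psi(s,Y(s))$ if $\Psi$ is continuous and its weak derivatives $\partial_t\Psi$, $\nabla^2\Psi$ are bounded.
\end{lemma}

Next is the hitting estimate of Krylov and Safonov \cite{KS}. We recall why it needs no Markov property.

\begin{lemma}\label{lem-KS}
Let $\mathcal K\subset(0,\infty)\times\R^n$ be compact and let $\mu>0$. There is $p_0>0$ such that, for every open set $O\subset\mathcal K$ with $|O|\ge\mu$ and every elliptic martingale $Y$,
\[
\PP\big((s,Y(s))\in O\text{ for some }s\,\big|\,\mathcal F_0\big)\ge p_0\quad\text{on }\{|Y(0)|\le1\}.
\]
\end{lemma}
\begin{proof}
Let $\chi$ be the distance to the complement of $O$, and set
\[
\zeta_N(t,y)=\inf\E\Big[1-\exp\Big(-N\int_t^\infty\chi(s,Y(s))\,ds\Big)\Big],
\]
the infimum being over elliptic martingales with $Y(t)=y$. This is the value function of a standard control problem. It solves $\partial_t\zeta_N+\mathcal P^-(\nabla^2\zeta_N)=-N\chi(1-\zeta_N)\le0$ in the viscosity sense. It is nonnegative and tends to $1$ on $O$ as $N\to\infty$. The weak Harnack inequality \cite{LWang} gives $\zeta_N(0,y)\ge p_0$ for $|y|\le1$ and large $N$. The probability in question is at least $\zeta_N(0,Y(0))$.
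\end{proof}

We also need the H\"older estimate and the Evans--Krylov theorem for viscosity solutions \cite{LWang}.

\begin{lemma}\label{lem-EK}
The following hold, with constants and exponents depending only on $n,\nu,\Lambda$.
\begin{description}
\item[(i)] Let $F(z,M)$ be continuous and elliptic in $M$, with $|F(z,0)|\le1$. Viscosity solutions of $\partial_tv+F(z,\nabla^2v)=0$ in $Q_1$ with $|v|\le1$ are uniformly H\"older continuous on $Q_{3/4}$.
\item[(ii)] Let $F(M)$ be convex and elliptic, with $F(0)=0$. Viscosity solutions of $\partial_tv+F(\nabla^2v)=0$ in $Q_{3/4}$ with $|v|\le1$ are bounded in $C^{1+\beta_0/2,2+\beta_0}(Q_{1/2})$ for some $\beta_0\in(0,1)$.
\end{description}
\end{lemma}

The last lemma is the rule by which three copies of the game will be played at once.

\begin{lemma}\label{lem-sel}
For continuous functions $\Gamma^+,\Gamma^-,\Gamma$ on $U_1\times U_2$, there are $u_1^\pm\in U_1$ and $u_2\in U_2$ with
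\begin{equation}\label{sel}
\Gamma^\pm(u_1^\pm,u_2)\le\val\Gamma^\pm,\qquad \Gamma\Big(\frac{u_1^++u_1^-}2,u_2\Big)\ge\val\Gamma .
\end{equation}
They can be chosen measurably in $(\Gamma^+,\Gamma^-,\Gamma)$, and with $u_1^+=u_1^-$ when $\Gamma^+=\Gamma^-$.
\end{lemma}
\begin{proof}
For $\val^-$, let $u_2$ maximize $\min_{u_1}\Gamma(u_1,\cdot)$, and then let $u_1^\pm$ minimize $\Gamma^\pm(\cdot,u_2)$. For $\val^+$, let $u_1^\pm$ minimize $\max_{u_2}\Gamma^\pm(\cdot,u_2)$, and then let $u_2$ maximize $\Gamma(\frac12(u_1^++u_1^-),\cdot)$. Optimizers of continuous functions on compact metric spaces have Borel selections.
\end{proof}

\section{Propagation of convexity}\label{sec-conv}
Given $(t,x,i)$, $\xi\in\R^n$, $u_1^\pm\in\mathcal U_1$ and $u_2\in\mathcal U_2$, let $X^\pm$ be the states with initial values $x\pm\xi$ and controls $(u_1^\pm,u_2)$. Put
\begin{equation}\label{three}
X=\frac{X^++X^-}2,\qquad \Xi=\frac{X^+-X^-}2,\qquad u_1=\frac{u_1^++u_1^-}2,\qquad w=\frac{u_1^+-u_1^-}2 .
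\end{equation}
By (A1), $X$ is the state with initial value $x$ and controls $(u_1,u_2)$.

\begin{lemma}\label{lem-J}
Let (A1), (A2) and (UC) hold. Then
\[
J(t,x+\xi,i;u_1^+,u_2)+J(t,x-\xi,i;u_1^-,u_2)-2J(t,x,i;u_1,u_2)\ge\lambda\|w\|^2-K|\xi|^2 .
\]
The constant $K$ depends only on $\lambda$, $T$, the dimensions, and the bounds for $A,B,C_k,D_k$ and for the second derivatives of $\ell$ and $g$.
\end{lemma}
\begin{proof}
The state is a bounded affine function of $(x,u_1)\in\R^n\times L^2$. Hence $(x,u_1)\mapsto J$ has a $K_0$-Lipschitz gradient, with $K_0$ independent of $(t,i,u_2)$. Compare the increments $(\xi,w)$ and $(0,w)$ in \eqref{dlip}. By \eqref{UC}, the left-hand side is at least $2\lambda\|w\|^2-K_0|\xi|(|\xi|+2\|w\|)$. Take $K=K_0+K_0^2/\lambda$.
\end{proof}

When we speak of viscosity solutions of the $i$-th equation in \eqref{CIE}, the sum over $j$ is regarded as a given continuous function.

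\begin{proposition}\label{prop-V}
Let (A1), (A2) and (UC) hold. Then \eqref{CIE} has a viscosity solution $V$ with
\begin{equation}\label{growth}
\begin{aligned}
|V(t,x,i)|&\le C(1+|x|^2),\\
|V(t,x,i)-V(t,y,i)|&\le C(1+|x|+|y|)|x-y|,\\
|V(t,x,i)-V(s,x,i)|&\le C(1+|x|^2)|t-s|.
\end{aligned}
\end{equation}
Moreover, for every system \eqref{three} and every $s\in[t,T]$,
\begin{equation}\label{IC}
\E\Big[\delta_{\Xi(s)}V(s,X(s),\alpha(s))+\int_t^s\delta_{(\Xi,w)}\ell(r,X,\alpha,u_1,u_2)\,dr\Big]\ge\lambda\E\int_t^s|w|^2dr-K|\xi|^2,
\end{equation}
where the second difference of $\ell$ is taken in $(x,u_1)$.
\end{proposition}
\begin{proof}
\emph{Step 1: discrete games.} Let $\tau=2^{-N}T$ and $t_k=k\tau$. Set $V_N(T,\cdot,\cdot)=g$ and $V_N(t_k,x,i)=\val\Gamma_k(x,i,\cdot)$, where
\[
\Gamma_k(x,i,u)=\E\Big[\int_{t_k}^{t_{k+1}}\ell(r,X,\alpha,u)\,dr+V_N(t_{k+1},X(t_{k+1}),\alpha(t_{k+1}))\Big].
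\]
Here the state starts from $(t_k,x,i)$ and the action $u$ is constant. By backward induction, these functions are continuous with quadratic growth. Choosing at each step an action with $\Gamma_k=\val\Gamma_k$ represents $V_N$ as the payoff of an admissible pair. Thus $|V_N|\le C(1+|x|^2)$, uniformly in $N$.

\emph{Step 2: convexity.} Let $t\le s$ be grid times, and let $u_1^\pm,u_2$ be given on $[t,s]$. At each grid time $t_k\ge s$, continue them by applying Lemma \ref{lem-sel} to
\[
\Gamma^\pm=\Gamma_k(X^\pm(t_k),\alpha(t_k),\cdot),\qquad\Gamma=\Gamma_k(X(t_k),\alpha(t_k),\cdot).
\]
By \eqref{sel} and the Markov property, the sequence
\[
\delta_{\Xi(t_k)}V_N(t_k,X(t_k),\alpha(t_k))+\int_t^{t_k}\delta_{(\Xi,w)}\ell\,dr,\qquad t_k\ge s,
\]
is a supermartingale. Its expectation at time $T$ is the left-hand side in Lemma \ref{lem-J}. This proves \eqref{IC} for $V_N$. The case $s=t$ shows that $V_N+\frac K2|x|^2$ is convex in $x$. Together with Step 1, this gives the second bound in \eqref{growth}.

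\emph{Step 3: time regularity.} Run one game from $(t_k,x,i)$ and another from $(t_{k+1},x,i)$, driven by the same noise up to the time shift. Denote the states by $X$ and $X'$. For $2^N-k-1$ steps use the same actions in both games. Choose them by Lemma \ref{lem-sel}, with $\Gamma$ taken from the first game and $\Gamma^+=\Gamma^-$ from the second. Then $V_N(t_k,x,i)-V_N(t_{k+1},x,i)$ is at most the expected difference of the running costs plus
\[
\E\big[V_N(T-\tau,X(T-\tau),\alpha(T-\tau))-g(X'(T),\alpha(T-\tau))\big].
\]
By (A1), $\E\sup_r|X(r)-X'(r+\tau)|^2\le C\tau^2(1+|x|^2)$. Also
\[
|V_N(T-\tau,y,j)-g(y,j)|\le C\tau(1+|y|^2),
\]
because $\nabla g$ is Lipschitz and the independent chain jumps with probability $O(\tau)$. With (A2), we get $V_N(t_k,x,i)-V_N(t_{k+1},x,i)\le C\tau(1+|x|^2)$. Exchanging the two games gives the opposite bound.

\emph{Step 4: the limit.} Interpolate $V_N$ linearly in time. A subsequence converges locally uniformly to a function $V$ satisfying \eqref{growth}. Dominated convergence gives \eqref{IC} when $t/T$ and $s/T$ are dyadic. If the controls are held fixed as functionals of the time-shifted noise, both sides of \eqref{IC} are continuous in $(t,s)$. Hence \eqref{IC} holds for all $t\le s$.

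Let $\varphi$ be smooth with compact support, and let $V(\cdot,\cdot,i)-\varphi$ have a strict local maximum at $z_0\in(0,T)\times\R^n$. On a fixed neighborhood of $z_0$, restricted to grid times, $V_N(\cdot,\cdot,i)-\varphi$ has maximum points $(t_k,x_N)\to z_0$. In one step the state leaves this neighborhood with probability $O(\tau^p)$ for every $p$. The chain moves to $j\ne i$ with probability $\pi_{ij}\tau+o(\tau)$. It\^o's formula for $\varphi$ therefore gives, uniformly in $u$,
\[
\frac{\Gamma_k(x_N,i,u)-V_N(t_k,x_N,i)}{\tau}\le\partial_t\varphi(z_0)+h(z_0,i,\nabla\varphi,\nabla^2\varphi,u)+\sum_j\pi_{ij}V(z_0,j)+o(1).
\]
Applying $\val$ makes the left-hand side zero, which yields the subsolution inequality. Local minima are treated in the same way.
\end{proof}

\section{A Liouville-type theorem}\label{sec-L}
In this section the coefficients depend only on the actions. Let $\bar\sigma:U_1\times U_2\to\R^{n\times d}$ and $f:U_1\times U_2\to\R$ be continuous. Assume that $\bar\sigma$ is affine in $u_1$, that $\nu I\le\frac12\bar\sigma\bar\sigma^\top\le\Lambda I$, and that the second differences of $f$ in $u_1$ satisfy $|\delta_wf|\le C|w|^2$. Put
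\[
\bar h(M,u)=\tfrac12\tr(\bar\sigma\bar\sigma^\top(u)M)+f(u),\qquad \bar F(M)=\val\bar h(M,\cdot).
\]
For $\xi\in\R^n$ and controls on $[0,\infty)$ that are progressively measurable for the filtration of $W$, let
\begin{equation}\label{frozen}
X^\pm(s)=\pm\xi+\int_0^s\bar\sigma(u_1^\pm,u_2)\,dW,
\end{equation}
and keep the notation \eqref{three}. The three processes $X^+,X^-,X$ are elliptic martingales.

\begin{proposition}\label{prop-L}
Let $\Psi$ be a viscosity solution of $\partial_t\Psi+\bar F(\nabla^2\Psi)=0$ on $\R\times\R^n$, with $\partial_t\Psi$ and $\nabla^2\Psi$ bounded, $\Psi(0,0)=0$ and $\nabla\Psi(0,0)=0$. Suppose that, for every system \eqref{frozen} and every $S>0$,
\begin{equation}\label{LC}
\E\Big[\delta_{\Xi(S)}\Psi(S,X(S))+\int_0^S\delta_wf(u_1,u_2)\,ds\Big]\ge\lambda\E\int_0^S|w|^2ds-K|\xi|^2 .
\end{equation}
Then every locally uniform subsequential limit of $\Psi_R(t,x)\triangleq R^{-2}\Psi(R^2t,Rx)$, as $R\to\infty$, has the form $\frac12\langle M_0x,x\rangle-\bar F(M_0)t$ with $M_0\in\mathbb S^n$.
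\end{proposition}
\begin{proof}
A function with these bounded derivatives has a second order parabolic expansion almost everywhere. Hence the equation holds almost everywhere. Fix $\xi\in\R^n$.

\emph{Step 1: the coupling.} There are a locally finite partition of $[0,\infty)$ and a bounded Borel function $\widehat M$ such that
\begin{equation}\label{err}
\E\int_0^\infty\big|\nabla^2\Psi(s,Y(s))-\widehat M(\underline s,Y(\underline s))\big|\,ds\le1
\end{equation}
for every elliptic martingale with $|Y(0)|\le|\xi|$. Here $\underline s$ is the last partition point not exceeding $s$. Indeed, on $[k,k+1)$ let $\widehat M$ be a mollification of $\nabla^2\Psi$. By Lemma \ref{lem-Kr} on a large ball and Chebyshev's inequality outside it, the error caused by mollifying can be made smaller than $2^{-k-2}$, uniformly in $Y$. The mollification is Lipschitz, so sampling on a fine partition adds at most $2^{-k-2}$.

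At each partition point $s$, apply Lemma \ref{lem-sel} to
\[
\Gamma^\pm=\bar h(\widehat M(s,X^\pm(s)),\cdot),\qquad \Gamma=\bar h(\widehat M(s,X(s)),\cdot),
\]
and keep the resulting actions until the next point. Both $\bar h$ and $\bar F$ are Lipschitz in $M$. By the equation, \eqref{sel} and \eqref{err}, there is an adapted process $\epsilon\ge0$ with $\E\int_0^\infty\epsilon\,ds<\infty$ such that, $ds\otimes d\PP$-almost everywhere,
\[
\big[\partial_t\Psi+\bar h(\nabla^2\Psi,u_1^\pm,u_2)\big](s,X^\pm(s))\le\epsilon(s),\qquad
\big[\partial_t\Psi+\bar h(\nabla^2\Psi,u_1,u_2)\big](s,X(s))\ge-\epsilon(s).
\]
Let $q(s)=\delta_{\Xi(s)}\Psi(s,X(s))=\Psi(s,X^+(s))+\Psi(s,X^-(s))-2\Psi(s,X(s))$. Apply the It\^o--Krylov formula to each of the three terms. The stochastic integrals are martingales because $\nabla\Psi$ has linear growth. It follows that
\begin{equation}\label{super}
q(s)+\int_0^s\big[\delta_wf(u_1,u_2)-4\epsilon\big]\,dr\quad\text{is a supermartingale.}
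\end{equation}

\emph{Step 2: convergence.} Combining \eqref{super} with \eqref{LC} and letting $S\to\infty$ gives
\[
\lambda\E\int_0^\infty|w|^2ds\le q(0)+K|\xi|^2+4\E\int_0^\infty\epsilon\,ds<\infty .
\]
The diffusion coefficient of $\Xi$ is bounded by $C|w|$. Thus $\Xi$ is an $L^2$-bounded martingale. It converges almost surely to some $\Xi_\infty$, and
\begin{equation}\label{mean}
\E\,\Xi_\infty=\xi .
\end{equation}
Since $|q|\le C|\Xi|^2$ and $|\delta_wf|\le C|w|^2$, the supermartingale \eqref{super} is bounded in $L^1$, and the integral in it converges absolutely. Therefore $q(s)$ converges almost surely to some $q_\infty$.

\emph{Step 3: from paths to Lebesgue measure.} Let $(e,c)$ belong to the support of the law of $(\Xi_\infty,q_\infty)$. We claim that, as $R\to\infty$,
\begin{equation}\label{meas}
\delta_e\Psi(R^2t,Rx)\longrightarrow c\quad\text{locally in measure on }(0,\infty)\times\R^n .
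\end{equation}
Suppose not. Then there are $\varepsilon,\mu>0$, a sequence $R_j\to\infty$, and open sets $O_j$ in a fixed compact subset of $(0,\infty)\times\R^n$, such that $|O_j|\ge\mu$ and $|\delta_e\Psi(R_j^2t,R_jx)-c|>\varepsilon$ on $O_j$. Let $H_j$ be the event that $(s/R_j^2,X(s)/R_j)\in O_j$ for some $s$, and let $H=\limsup_jH_j$.

Fix $s_0>0$. The process $R_j^{-1}X(s_0+R_j^2\,\cdot)$ is an elliptic martingale, and its initial value tends to zero. Apply Lemma \ref{lem-KS} to it, with the sets $O_j-(s_0/R_j^2,0)$ and a slightly larger compact set. This gives $\liminf_j\PP(H_j|\mathcal F_{s_0})\ge p_0$, where $p_0>0$ does not depend on $s_0$. By the reverse Fatou lemma, $\PP(H|\mathcal F_{s_0})\ge p_0$. Letting $s_0\to\infty$, L\'evy's zero-one law yields $\PP(H)=1$. Hence
\[
\limsup_{s\to\infty}|\delta_e\Psi(s,X(s))-c|\ge\varepsilon\quad\text{almost surely.}
\]
By \eqref{dlip}, however, this upper limit is at most $C|\Xi_\infty-e|(|\Xi_\infty|+|e|)+|q_\infty-c|$. The latter is smaller than $\varepsilon$ with positive probability. This contradiction proves \eqref{meas}.

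\emph{Step 4: conclusion.} Let $\mathcal E$ be the set of all $e\in\R^n$ for which \eqref{meas} holds with some constant $c$. This set depends only on $\Psi$. By Step 3, $\Xi_\infty\in\mathcal E$ almost surely. By \eqref{mean}, $\xi$ lies in the linear span of $\mathcal E$. As $\xi$ was arbitrary, $\mathcal E$ contains a basis $e_1,\dots,e_n$ of $\R^n$, with constants $c_1,\dots,c_n$.

Let $\Psi_\infty$ be a limit as in the statement. It solves the same equation and obeys the same derivative bounds as $\Psi$. The functions $R^2\delta_{e_k/R}\Psi_R(t,x)=\delta_{e_k}\Psi(R^2t,Rx)$ are bounded, so \eqref{meas} gives $\partial^2_{e_k}\Psi_\infty=c_k$ in distributions for $t>0$. By continuity, this holds on every time slice $t\ge0$. The entries of $\nabla^2\Psi_\infty(t,\cdot)$ are thus bounded and annihilated by the elliptic operator $\sum_k\partial_{e_k}^2$. By the classical Liouville theorem they are constant.

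So $\Psi_\infty(t,\cdot)$ is a quadratic polynomial for each $t\ge0$. Since $\partial_t\Psi_\infty$ is bounded, only its constant term depends on $t$. The normalization and the equation give $\Psi_\infty=\frac12\langle M_0x,x\rangle-\bar F(M_0)t$ for $t\ge0$. The difference $v$ of these two functions is bounded on each strip $[-S,0]\times\R^n$, vanishes at $t=0$, and satisfies
\[
\partial_tv+\mathcal P^-(\nabla^2v)\le0\le\partial_tv+\mathcal P^+(\nabla^2v)
\]
in the viscosity sense. By the maximum principle, $v=0$ for $t<0$ as well.
\end{proof}

\section{The classical solvability of CIEs}\label{sec-main}
We begin with a regularity lemma for flat solutions. The theorems of \cite{Savin,YWang} require a differentiable operator, whereas ours will only be semiconvex. We therefore include the argument.

\begin{lemma}\label{lem-flat}
Let $\beta=\beta_0/2$. For $K_1,\rho>0$ there is $\eta>0$ with the following property. Let $F$ be continuous on $\mathcal C_2\times\mathbb S^n$ and elliptic in $M$. Suppose that $F(z,M)+K_1|M|^2$ is convex in $M$ on $\{|M|\le\rho\}$, and that
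\[
|F(z,0)|\le\eta^2,\qquad |F(z,M)-F(z',M)|\le\eta^2\,\mathrm d(z,z')(1+|M|).
\]
Then every viscosity solution of $\partial_tv+F(z,\nabla^2v)=0$ in $\mathcal C_2$ with $|v|\le\eta^2$ belongs to $C^{1+\beta/2,2+\beta}(\mathcal C_{1/2})$.
\end{lemma}
\begin{proof}
In this proof, a polynomial means a quadratic polynomial in $x$ plus a multiple of $t$. For a solution as in Lemma \ref{lem-EK}(ii), the Taylor polynomial $P$ at the origin has $|\nabla^2P|\le C_1$ and approximates the solution within $C_1\theta^{2+\beta_0}$ on $Q_\theta$, for $\theta\le\frac12$. Fix $\theta$ such that $C_1\theta^{2+\beta_0}\le\frac12\theta^{2+\beta}$.

Consider continuous elliptic operators $G(z,N)$ on $Q_1\times\mathbb S^n$ such that
\begin{equation}\label{Gcond}
\begin{gathered}
G(0,0)=0,\qquad |G(z,N)-G(0,N)|\le4\eta(1+|N|),\\
G(0,N)+K_1\eta|N|^2\ \text{ is convex on }\{|N|\le\rho/(2\eta)\}.
\end{gathered}
\end{equation}
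We claim that, for small $\eta$, each solution of $\partial_t\tilde v+G(z,\nabla^2\tilde v)=0$ with $|\tilde v|\le1$ in $Q_1$ admits a polynomial $P$ with
\begin{equation}\label{improve}
|\nabla^2P|\le C_1,\qquad\partial_tP+G(0,\nabla^2P)=0,\qquad|\tilde v-P|\le\theta^{2+\beta}\ \text{ on }Q_\theta .
\end{equation}
Otherwise there are counterexamples $(G_j,\tilde v_j)$ with $\eta_j\to0$. Along a subsequence, $G_j$ converges locally uniformly to a convex elliptic operator $G_\infty(N)$ with $G_\infty(0)=0$. By Lemma \ref{lem-EK}(i) and stability, we may assume that $\tilde v_j$ converges uniformly on $Q_{3/4}$ to a solution of the limit equation. Take its Taylor polynomial and change the coefficient of $t$ by $o(1)$. This gives \eqref{improve} for large $j$, a contradiction.

Now fix $z_1=(t_1,x_1)\in\mathcal C_1$. We construct polynomials $P_k$, with Hessians $M_k$, such that
\[
\partial_tP_k+F(z_1,M_k)=0,\qquad|v-P_k|\le\eta\theta^{k(2+\beta)}\ \text{ on }z_1+Q_{\theta^k},\qquad|M_{k+1}-M_k|\le C_1\eta\theta^{k\beta}.
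\]
Start with $P_0=-F(z_1,0)(t-t_1)$. For small $\eta$, the last bound keeps $|M_k|\le\min\{1,\rho/2\}$. Given $P_k$, put $r=\theta^k$, $\kappa=\eta r^\beta$, $z_r=(t_1+r^2t,x_1+rx)$, and
\[
\tilde v(z)=\frac{(v-P_k)(z_r)}{\kappa r^2},\qquad G(z,N)=\frac{F(z_r,M_k+\kappa N)-F(z_1,M_k)}\kappa .
\]
Then \eqref{Gcond} holds, and $\tilde v$ solves the corresponding equation with $|\tilde v|\le1$. With $P$ from \eqref{improve}, define $P_{k+1}(z_r)=P_k(z_r)+\kappa r^2P(z)$. This completes the induction.

Thus $v$ is within $Cr^{2+\beta}$ of a polynomial on every cylinder $z_1+Q_r$ with $z_1\in\mathcal C_1$ and $r\le1$. Campanato's characterization of H\"older spaces finishes the proof.
\end{proof}

The next result is local. It needs nondegeneracy only at one point and in one regime.

\begin{proposition}\label{prop-local}
Let (A1) and (A2) hold, and let $V$ satisfy \eqref{growth} and \eqref{IC}. Suppose that $V(\cdot,\cdot,i)$ is a viscosity solution of the $i$-th equation in \eqref{CIE} near $z_0=(t_0,x_0)\in(0,T)\times\R^n$, and that $\sigma\sigma^\top(z_0,i,u)>0$ for all $u\in U_1\times U_2$. Then $V(\cdot,\cdot,i)$ is $C^{1+\beta/2,2+\beta}$ near $z_0$, where $\beta>0$ depends only on $n$ and the local ellipticity constants. Moreover,
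\begin{equation}\label{Leg}
\mathcal N_{11}\big(z_0,i,\nabla^2V(z_0,i),u\big)\ge\lambda I,\qquad u\in U_1\times U_2 .
\end{equation}
\end{proposition}
\begin{proof}
Write $V_i=V(\cdot,\cdot,i)$. Choose $\nu,\Lambda$ with $\nu I\le\frac12\sigma\sigma^\top(z,i,u)\le\Lambda I$ for all $z$ near $z_0$ and all $u$.

\emph{Step 1: the Hessian is bounded.} Taking $s=t$ in \eqref{IC} gives $\nabla^2V_i\ge-KI$. Since $V_i$ is locally Lipschitz in $(t,x)$, any test function touching it from below near $z_0$ has bounded first derivatives at the contact point. By the equation, it satisfies $\mathcal P^-(\nabla^2\varphi)\le C$ there. Using test functions $\varphi(x)-(t-t_1)^2/\varepsilon$ and letting $\varepsilon\to0$, we see that each nearby slice $v=V_i(t_1,\cdot)$ satisfies $\mathcal P^-(\nabla^2v)\le C$ near $x_0$ in the viscosity sense.

For small $\varepsilon$, the inf-convolution $v_\varepsilon(x)=\inf_y\{v(y)+|x-y|^2/(2\varepsilon)\}$ obeys $-2KI\le\nabla^2v_\varepsilon\le\varepsilon^{-1}I$. It also satisfies $\mathcal P^-(\nabla^2v_\varepsilon)\le C$ almost everywhere in a smaller ball. These inequalities bound $\nabla^2v_\varepsilon$ independently of $\varepsilon$. Hence $\nabla^2V_i$ is bounded near $z_0$. By interpolation with the bound on $\partial_tV_i$, the gradient $\nabla V_i$ is Lipschitz for the distance $\mathrm d$.

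Consequently $V_i$ solves $\partial_tV_i+F(z,\nabla^2V_i)=0$ near $z_0$, where
\[
F(z,M)\triangleq\val h(z,i,\nabla V_i(z),M,\cdot)+\sum_j\pi_{ij}V(z,j).
\]
This operator is elliptic and satisfies
\begin{equation}\label{Flip}
|F(z,M)-F(z',M)|\le C\,\mathrm d(z,z')(1+|M|).
\end{equation}

\emph{Step 2: blow-ups inherit the convexity.} Let $p=\nabla V_i(z_0)$ and
\[
V^r(t,x)=r^{-2}\big[V_i(t_0+r^2t,x_0+rx)-V_i(z_0)-r\langle p,x\rangle\big].
\]
By Step 1, this family has locally uniform limits on $\R\times\R^n$ along sequences $r\to0$. We call them blow-ups. Each blow-up $\Psi$ has the derivative bounds and the normalization required in Proposition \ref{prop-L}. It solves $\partial_t\Psi+\bar F(\nabla^2\Psi)=0$, where $\bar F=F(z_0,\cdot)$ corresponds to
\[
\bar\sigma(u)=\sigma(z_0,i,u),\qquad f(u)=\ell(z_0,i,u)+\langle b(z_0,i,u),p\rangle+\sum_j\pi_{ij}V(z_0,j).
\]
As $b$ is affine in $u_1$, we have $\delta_wf=\delta_{(0,w)}\ell(z_0,i,\cdot)$.

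To verify \eqref{LC}, fix $\xi$, $S$ and the controls in \eqref{frozen}. By Brownian scaling, transfer these controls to $[t_0,t_0+r^2S]$. Use them in \eqref{state}, starting from $x_0\pm r\xi$ in regime $i$, and denote the states by $x_0+rX_r^\pm(s)$, where $t_0+r^2s$ is the time. Standard SDE estimates show that $X^\pm_r$ converges to the process $X^\pm$ of \eqref{frozen}, uniformly on $[0,S]$ and in all moments. Define $X_r,\Xi_r$ as in \eqref{three}, and divide \eqref{IC} by $r^2$. The right-hand side becomes that of \eqref{LC}. The integral on the left converges to the integral in \eqref{LC}.

For the terminal term, let $E_r$ be the event that the chain has not jumped and that both points $x_0+rX_r^\pm(S)$ lie in a fixed small ball about $x_0$. On $E_r$ the term equals $\delta_{\Xi_r(S)}V^r(S,X_r(S))$. This is bounded by $C|\Xi_r(S)|^2$, and it converges in probability to $\delta_{\Xi(S)}\Psi(S,X(S))$ along the chosen sequence. The complement of $E_r$ has probability $O(r^2)$. By \eqref{growth} and H\"older's inequality, it contributes at most
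\[
Cr^{-1}\E\big[\mathbf 1_{E_r^c}\,|\Xi_r(S)|\,(1+|X_r^+(S)|+|X_r^-(S)|)\big]\le Cr^{-1}(r^2)^{3/4}\longrightarrow0 .
\]
Thus every blow-up satisfies \eqref{LC}.

\emph{Step 3: a quadratic blow-up.} If $\Psi$ is a blow-up, so is $\Psi_R$ for every $R>0$. By a diagonal argument, so is any subsequential limit of $\Psi_R$ as $R\to\infty$. Proposition \ref{prop-L} therefore gives $r_j\to0$ and $M_0\in\mathbb S^n$ such that
\[
V^{r_j}\longrightarrow\Psi_\infty=\tfrac12\langle M_0x,x\rangle-F(z_0,M_0)t\quad\text{locally uniformly on }\R\times\R^n .
\]
Apply \eqref{LC} to $\Psi_\infty$, with $\xi=0$ and constant controls. This yields
\[
\sum_k\langle M_0D_kw,D_kw\rangle+\delta_{(0,w)}\ell(z_0,i,u)\ge\lambda|w|^2\qquad\text{whenever }u_1\pm w\in U_1 .
\]
Let $w\to0$ at interior points of $U_1$, and then use continuity. We obtain $\mathcal N_{11}(z_0,i,M_0,u)\ge\lambda I$ for all $u$.

\emph{Step 4: regularity.} By continuity and compactness, there is $\rho>0$ such that $\mathcal N_{11}(z,i,M,u)\ge\frac\lambda2I$ for $z$ near $z_0$, $|M-M_0|\le\rho$ and all $u$. The function $h$ is affine in $M$, its Hessian in $u_1$ is $\mathcal N_{11}$, and its mixed derivatives in $(M,u_1)$ are bounded. So for large $K_1$, the function $h+K_1|M-M_0|^2$ is jointly convex in $(M,u_1)$ on $\{|M-M_0|\le\rho\}\times U_1$. Maximizing over $u_2$ and minimizing over $u_1$ preserve convexity, in either order. Hence $F(z,M)+K_1|M-M_0|^2$ is convex on this ball.

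The function $V^{r_j}-\Psi_\infty$ solves the equation with operator
\[
F\big((t_0+r_j^2t,x_0+r_jx),M_0+M\big)-F(z_0,M_0).
\]
By \eqref{Flip} and Step 3, Lemma \ref{lem-flat} applies for large $j$. This proves the regularity. It follows that $M_0=\nabla^2V_i(z_0)$, which gives \eqref{Leg}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm-main}
Let (A1)--(A3) and (UC) hold. For $\val=\val^\pm$, the CIEs \eqref{CIE} have a unique classical solution, and this solution is $V^\pm$. Near each point of $(0,T)\times\R^n$, its components belong to $C^{1+\beta/2,2+\beta}$, with $\beta>0$ depending only on $n$ and the local ellipticity constants. Moreover, $V^\pm$ satisfies \eqref{growth} and \eqref{IC}, and
\[
\nabla^2V^\pm\ge-KI,\qquad\mathcal N_{11}(t,x,i,\nabla^2V^\pm,u)\ge\lambda I\quad\text{for all }u\in U_1\times U_2,
\]
where $K$ is the constant of Lemma \ref{lem-J}.
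\end{theorem}
\begin{proof}
Propositions \ref{prop-V} and \ref{prop-local} give a classical solution with the stated regularity and bounds. It remains to show that any classical solution $V$ equals the corresponding value. We treat $\val^-$; the verification for $\val^+$ is symmetric. Put
\begin{equation}\label{hhat}
\hat h(s,y,j,u)=h(s,y,j,\nabla V,\nabla^2V,u)-\val h(s,y,j,\nabla V,\nabla^2V,\cdot).
\end{equation}
Fix $(t,x,i)$ with $t<T$, and $\varepsilon>0$. For $t<t'<t''<T$ and $R>0$, let $\vartheta=t''\wedge\inf\{s\ge t':|X(s)|\ge R\}$. All moments of $\sup|X|$ are bounded uniformly in the controls. By It\^o's formula, we can therefore choose $t',t'',R$ so that
\[
\Big|J(t,x,i;u)-V(t,x,i)-\E\int_{t'}^\vartheta\hat h(s,X,\alpha,u)\,ds\Big|\le\varepsilon
\]
for all admissible $u$. The function $\hat h$ is uniformly continuous on the compact set involved. At the cost of another $\varepsilon$, we may freeze $(s,X(s),\alpha(s))$ at the last point of a fine partition of $[t',t'']$.

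Player 1 can minimize the frozen integrand, given the current action $u_2(s)$. This is a strategy, and it makes the integrand nonpositive. Hence $V^-\le V+2\varepsilon$. Conversely, against any strategy, Player 2 can build a step control, interval by interval, that maximizes the minimum of the frozen integrand over $u_1$. The integrand is then nonnegative, so $V^-\ge V-2\varepsilon$.
\end{proof}

\section{Open-loop and closed-loop solvabilities}\label{sec-cl}
We now impose convexity on both players and drop compactness of the action sets.

\medskip
\noindent\textbf{(A4)} The sets $U_k\subset\R^{m_k}$ are closed and convex with nonempty interior. The functions $b,\sigma$ are affine in $(x,u_1,u_2)$, with coefficients that depend on $(t,i)$ and are Lipschitz in $t$. Assumption (A2) holds with $u=(u_1,u_2)$ in place of $u_1$.

\begin{definition}
A pair $u^*\in\mathcal U_1\times\mathcal U_2$ is an \emph{open-loop saddle point} at $(t,x,i)$ if $J(u_1^*,u_2)\le J(u^*)\le J(u_1,u_2^*)$ for all admissible $u_1,u_2$. A map $\phi=(\phi_1,\phi_2)$ of $(s,y,j)$ is a \emph{closed-loop saddle point} if the following hold for each $(t,x,i)$. Some admissible pair $u^*$, called an outcome, satisfies $u^*=\phi(\cdot,X^*,\alpha)$ along its state $X^*$. Every admissible pair $u$, with state $X$, satisfies
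\[
J(u)\le J(u^*)\ \text{ if }u_1=\phi_1(\cdot,X,\alpha),\qquad J(u)\ge J(u^*)\ \text{ if }u_2=\phi_2(\cdot,X,\alpha).
\]
\end{definition}

\begin{theorem}\label{thm-cl}
Let (A3), (A4) and (UCC) hold.
\begin{description}
\item[(i)] The upper and lower CIEs have a common classical solution $V$, whose Hessian is bounded and locally H\"older continuous. The function $h(t,x,i,\nabla V,\nabla^2V,\cdot)$ has a unique saddle point $\phi(t,x,i)$ on $U_1\times U_2$. The map $\phi$ is locally H\"older continuous on $(0,T)\times\R^n$, and $|\phi|\le C(1+|x|)$.
\item[(ii)] The map $\phi$ is a closed-loop saddle point. For each $(t,x,i)$ there is a unique open-loop saddle point $u^*$, and
\[
u^*(s)=\phi(s,X^*(s),\alpha(s))\quad ds\otimes d\PP\text{-a.e.},\qquad J(t,x,i;u^*)=V(t,x,i).
\]
\end{description}
\end{theorem}
\begin{proof}
(i) After a translation, $0$ is an interior point of each $U_k$. Let $U_k^R=U_k\cap\overline B_R$, and let $V^R$ be the lower value for these action sets. Theorem \ref{thm-main} applies to $V^R$. It also applies to $-V^R$, which solves the upper CIEs of the game with the players exchanged. The constant $K$ does not depend on $R$. Hence $-KI\le\nabla^2V^R\le KI$ and, at $(\nabla V^R,\nabla^2V^R)$,
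\begin{equation}\label{cc}
\nabla^2_{u_1}h\ge\lambda I,\qquad\nabla^2_{u_2}h\le-\lambda I
\end{equation}
on $U_1^R\times U_2^R$. So $h$ has a unique saddle point $\phi^R$ on this set.

The bounds $\inf_{u_1}J(u_1,0)\le V^R\le\sup_{u_2}J(0,u_2)$ and (UCC) give $|V^R|\le C(1+|x|^2)$. With the Hessian bound, this implies $|\nabla V^R|\le C(1+|x|)$. By \eqref{cc}, the map $\mathcal G=(\nabla_{u_1}h,-\nabla_{u_2}h)$ is strongly monotone with constant $\lambda$. The saddle point satisfies $\langle\mathcal G(\phi^R),u-\phi^R\rangle\ge0$ for $u\in U_1^R\times U_2^R$. Taking $u=0$ yields
\begin{equation}\label{lin}
\lambda|\phi^R|\le|\mathcal G(0)|\le C(1+|x|).
\end{equation}
The equation then gives $|\partial_tV^R|\le C(1+|x|^2)$. All these constants are independent of $R$. Thus a subsequence of $V^R$ converges locally uniformly to some $V$ that satisfies \eqref{growth} and the same Hessian bound.

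Fix a ball in $\R^n$, and let $R'$ be large. By \eqref{lin}, on this ball each $V^R$ with $R\ge R'$ solves the equations with action sets $U_k^{R'}$. Hence $V$ solves them in the viscosity sense. For controls with values in $U_k^{R'}$, inequality \eqref{IC} and its counterpart for the exchanged game pass to the limit. Proposition \ref{prop-local} shows that $V$ is $C^{1,2}$ with a locally H\"older Hessian. As $R'$ is arbitrarily large, it also shows that \eqref{cc} holds for $V$ on all of $U_1\times U_2$.

Therefore $h$ has a unique saddle point $\phi$ on $U_1\times U_2$, and $\phi$ obeys \eqref{lin}. For large $R'$ the truncated and the full Hamiltonians agree at $(\nabla V,\nabla^2V)$. So $V$ solves both CIEs. Finally, $\mathcal G$ is locally H\"older continuous in $(t,x)$; for the term $\nabla_u\ell$ this follows from (A4) by interpolation. Strong monotonicity transfers this property to $\phi$.

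(ii) With $\hat h$ as in \eqref{hhat}, the above bounds and It\^o's formula give
\begin{equation}\label{ito}
J(t,x,i;u)=V(t,x,i)+\E\int_t^T\hat h(s,X,\alpha,u)\,ds
\end{equation}
for every admissible pair. By \eqref{cc},
\begin{equation}\label{gap}
\hat h(\cdot,\phi_1,u_2)\le-\tfrac\lambda2|u_2-\phi_2|^2,\qquad\hat h(\cdot,u_1,\phi_2)\ge\tfrac\lambda2|u_1-\phi_1|^2 .
\end{equation}
The functional $J$ is continuous and uniformly convex-concave on a product of closed convex subsets of Hilbert spaces. It therefore has a unique saddle point $u^*$ \cite[Chapter VI]{ET}.

By a partition of unity, choose a smooth $U_1$-valued map $\phi_1^\varepsilon$ within $\varepsilon$ of $\phi_1$ on $[\varepsilon,T-\varepsilon]\times\R^n$. Set it equal to zero at other times. Let $X^\varepsilon$ solve \eqref{state} with the controls $u_1^\varepsilon=\phi_1^\varepsilon(\cdot,X^\varepsilon,\alpha)$ and $u_2^*$. By linear growth, $\E\sup|X^\varepsilon|^2\le C$. Hence $\|u_1^\varepsilon-\phi_1(\cdot,X^\varepsilon,\alpha)\|\to0$. From (UC), \eqref{ito} and \eqref{gap},
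\begin{equation}\label{squeeze}
J(u^*)+\lambda\|u_1^\varepsilon-u_1^*\|^2\le J(u_1^\varepsilon,u_2^*)\le V(t,x,i)-\tfrac\lambda2\|u_2^*-\phi_2(\cdot,X^\varepsilon,\alpha)\|^2+o(1).
\end{equation}
Thus $J(u^*)\le V(t,x,i)$, and exchanging the players gives equality. Both norms in \eqref{squeeze} must then tend to zero. The first gives $X^\varepsilon\to X^*$, and the second gives $u_2^*=\phi_2(\cdot,X^*,\alpha)$. By symmetry, $u_1^*=\phi_1(\cdot,X^*,\alpha)$. The closed-loop inequalities follow from \eqref{ito} and \eqref{gap}.
\end{proof}

\begin{remark}
We have shown only that $\phi$ is H\"older continuous, and we do not assert that every unilateral deviation produces a strong solution of the state equation. The identity \eqref{ito} also holds for weak solutions with square integrable controls, so the closed-loop inequalities cover those as well.
\end{remark}

\section{Examples}\label{sec-ex}
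The first example relates (UC) to the LQ theory.

\begin{example}\label{ex-LQ}
Suppose that $A,B,C_k,D_k$ do not depend on $u_2$, and that
\[
\nabla^2_{(x,u_1)}\ell\ge2\begin{pmatrix}Q&S_1^\top\\S_1&R_{11}\end{pmatrix}(t,i),\qquad\nabla^2g\ge2G(i),
\]
with bounded matrices on the right. Let $J^0(t,i;w)$ be the homogeneous LQ cost with these weights and zero initial state. The left-hand side of \eqref{UC} is at least $2J^0(t,i;w)$. Hence (UC) holds if $J^0(t,i;w)\ge\lambda\|w\|^2$. It suffices to check this at $t=0$ for every $i$, since one may use controls that vanish before time $t$ and off the event $\{\alpha(t)=i\}$.

In particular, take a game from \cite{WLZ} that satisfies their convexity-concavity condition. Assume that its generator is constant and that all its data are functions of $(t,i)$, Lipschitz in $t$. Add an independent $n$-dimensional noise $\varepsilon\,dW'$ to the state, with any $\varepsilon>0$, and impose any closed convex constraints. Conditioning on $W'$ shows that (UCC) persists. Theorem \ref{thm-cl} then applies.
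\end{example}

The second example shows that (UC) is strictly weaker than a comparison with an LQ problem.

\begin{example}\label{ex-l4}
Take one regime, $d=n$ and $U_1=[0,1]$. Let $U_2$ be any compact set of positive definite matrices, and set
\[
dX=(u_1I+u_2)\,dW,\qquad\ell=\tfrac\kappa2u_1^2+f_1(u_2)u_1+f_0(u_2),\qquad g=-\psi,\qquad\psi(x)=\tfrac12\Big(\sum_kx_k^4\Big)^{1/2},
\]
where $f_0,f_1$ are continuous. For $x\ne0$ and $\Sigma=\sum_kx_k^4$, we have
\[
\partial_{kl}\psi=3\Sigma^{-1/2}x_k^2\mathbf 1_{\{k=l\}}-2\Sigma^{-3/2}x_k^3x_l^3.
\]
The Cauchy--Schwarz inequality gives $\delta_\xi\psi\le6\psi(\xi)$ and $\Delta\psi\le3\sqrt n$. In \eqref{UC}, the half-difference of the terminal states is $\Xi(T)=\int_t^Tw\,dW$. It\^o's formula, applied to mollifications of $\psi$, gives $\E\psi(\Xi(T))\le\frac32\sqrt n\,\|w\|^2$. So the left-hand side of \eqref{UC} is at least $(\kappa-9\sqrt n)\|w\|^2$, and Theorem \ref{thm-main} applies whenever $\kappa>9\sqrt n$.

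On the other hand, $\partial_{kk}g=-1$ on the $k$-th coordinate axis, away from the origin. Any constant matrix $P\le\nabla^2g$ therefore has $\tr P\le-n$, and at such a matrix $\mathcal N_{11}=\kappa+\tr P\le\kappa-n$. For $n=100$ and $\kappa=95$, condition (UC) holds although $\mathcal N_{11}$ is negative at every constant lower bound for $\nabla^2g$.
\end{example}

The last example shows that (A1)--(A3) alone do not suffice.

\begin{example}\label{ex-fail}
By \cite{NTV}, there are an elliptic operator $F$ on $\mathbb S^5$ and a function $g$ on $\R^5$ with the following properties. The function $g$ is homogeneous of degree two, smooth away from the origin, not $C^2$ at the origin, and satisfies $F(\nabla^2g)=0$ elsewhere. In particular, $\nabla g$ is Lipschitz. Take one regime and
\begin{gather*}
U_1=\{u_1\in\mathbb S^5:\sqrt{2\nu}\,I\le u_1\le\sqrt{2\Lambda}\,I\},\qquad U_2=\{u_2\in\mathbb S^5:|u_2|\le\sup|\nabla^2g|\},\\
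dX=u_1\,dW,\qquad\ell=F(u_2)-\tfrac12\tr(u_1^2u_2).
\end{gather*}
Then (A1)--(A3) hold. The lower Hamiltonian is $\max_{u_2}[F(u_2)+\mathcal P^-(M-u_2)]$, which equals $F(M)$ for $M\in U_2$. So $g$ is a stationary solution of the lower equation away from the origin.

Suppose that a classical solution $V$ existed. Then $V-g$ would have locally bounded derivatives $\partial_t$ and $\nabla^2$, and would solve a linear uniformly parabolic equation almost everywhere, with zero terminal value and quadratic growth. The maximum principle would give $V=g$, which is not $C^2$. Hence (UC) cannot be omitted from Theorem \ref{thm-main}. We do not know whether it can be weakened to convexity with $\lambda=0$.
\end{example}

\end{document}
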